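\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Dynamic Matching of Teams with Exact Incentives and Near-Stability in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trial periods followed by deferred acceptance can match workers to clients so that no worker gains by misreporting or by under-performing. That guarantee covers one side of the market and one worker per task. We study markets in which every agent is strategic and tasks are done by teams. Team size and the number of possible contracts per team are bounded, but preferences are unrestricted, so a stable outcome need not exist. For every $\epsilon>0$ and every sufficiently large number $n$ of agents, we construct a randomized, individually rational rule with two properties. No agent can gain, in the sense of stochastic dominance, by misreporting or by lowering her standing with other agents. At every preference profile, each agent belongs in expectation to at most $\epsilon n^{k-1}$ blocking contracts with $k$ members. If shirking never gives anyone more than the better of full effort and idleness, the rule yields a dynamic mechanism in which full effort and truthful reporting form an ex post equilibrium under limit of means utilities. With transfers, bounded quasi-linear payoffs and boundedly many unknown productivity classes, it balances the budget exactly and comes within $\epsilon n$ of the largest total surplus. The required market size is not explicit.
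\end{abstract}

\section{Introduction}

\textbf{Motivation.}
People who will work together for a long time often try each other out first. A trial informs the participants, but each of them also controls what the others learn. Ahuja and van der Schaar \cite{AS} asked for a mechanism under which nobody wants to spoil this learning and no coalition wants to leave the final matching. Their mechanism tries every worker on every task, ranks the workers by output, and runs the Gale--Shapley algorithm with workers proposing. A client's only decision is whether to take part, and a task employs a single worker.

Both restrictions matter. If clients also report preferences, no stable rule is strategyproof \cite{Roth}. If a task needs two workers who care about their colleague, a stable outcome may not exist \cite{Alkan}. Deferred acceptance then has no counterpart, and its incentive guarantee is lost for workers as well as clients. We ask whether exact incentives for everybody can be recovered by tolerating a small share of blocking teams.

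\textbf{Problem overview and contributions.}
There are $n$ agents. A contract names at most $r$ of them, together with a task, roles and payments. Each set of agents can sign at most $q$ different contracts. Agents rank contracts arbitrarily. We fix $r$, $q$ and $\epsilon$, and take $n$ sufficiently large.

a. We construct a randomized, individually rational rule under which no agent gains by misreporting, by making herself less attractive to others, or by doing both. At every profile, each agent lies in expectation in at most $\epsilon n^{k-1}$ blocking contracts of size $k$ (Theorem~\ref{thm:main}). The incentive guarantee is exact and holds for every utility function consistent with the agent's ranking.

b. We place the rule after an assessment phase. Under an assumption on effort that includes the model of \cite{AS}, full effort and truthful reporting form an ex post equilibrium (Theorem~\ref{thm:dyn}).

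c. If contracts specify transfers, and team surplus is bounded and depends on boundedly many unknown classes of agents, the rule loses at most $\epsilon n$ of the optimal surplus (Theorem~\ref{thm:surplus}).

The difficulty lies in the word ``exact''. Stability is a fixed-point condition, and an agent can move the fixed point. With teams there may be many fixed points, and iteration need not approach any of them. We show that a finite list of formulas, independent of $n$, always contains one that solves the fixed-point equations with an error exponentially small in its depth, for any prescribed base. We then correct each formula so that the incentive equalities hold identically. The correction amplifies the error only exponentially in the depth, so it is small.

\textbf{Prior work.}
Deferred acceptance \cite{GS} is strategyproof for the proposing side \cite{DF,Roth}, and it never rewards a proposer for being ranked lower \cite{BS}. The worker-side guarantee of \cite{AS} has these two ingredients. In general coalition formation, a strategyproof, efficient and individually rational rule requires an essentially single-valued core whenever the core is nonempty \cite{Sonmez}.

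Large markets ease the problem in two known ways. Incentives become approximately right with random short lists \cite{IM,KP}, with finitely many types \cite{AB}, or, for students, with large school capacities \cite{KMRW}. Stable outcomes reappear in continuum economies \cite{KW,CKK}, or after capacities are perturbed \cite{NV}. We count blocking contracts as in the work on almost stable matchings \cite{OR}.

Closest to our question, Sugano \cite{Sugano} minimizes instability subject to exact strategyproofness for both sides, by linear programming in small markets. Kuwahara and Sugano \cite{KS} show that deterministic, individually rational rules that are weakly \emph{group} strategyproof leave nearly all pairs blocking in the worst case. Both papers concern pairs. We know of no earlier rule that is exactly strategyproof and nearly stable for teams with unrestricted preferences.

Several tools are borrowed. Our fixed-point equations are cavity equations, and our correction resembles the Bethe formula \cite{MM} combined with adjoint error correction \cite{PG}. Our treatment of self-influence adapts $U$-statistics \cite{Hoeffding} and leave-one-out pricing \cite{Segal}. Lemma~\ref{lem:compact} is a form of weak regularity \cite{FK}. The final rounding uses the edge-coloring theorem of \cite{PS,Kahn}.

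\section{Dynamic matching mechanism design}

\subsection{Model and problem formulation}

\textbf{Agents and contracts.}
Fix integers $r\ge2$ and $q\ge1$. A \emph{market} has $n$ agents and a publicly known set $\E$ of contracts. We also write $e$ for the set of members of a contract $e$, and require $2\le|e|\le r$. At most $q$ contracts have the same members. Let $\E_v$ be the set of contracts that contain agent $v$. An \emph{assignment} is a set of contracts with disjoint members. Agents outside it are idle.

\textbf{Efforts and payoffs.}
In each time slot the planner chooses an assignment. Every member of an assigned contract privately chooses an effort from a finite set, one element of which is called full effort. Member $v$ of $e$ receives $u_v(e,\boldsymbol\alpha)$ under the effort vector $\boldsymbol\alpha$. We write $\bar u_v(e)$ for her payoff when all members exert full effort. Idle agents receive zero.

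Nobody knows these functions at the start, and there is no prior. An agent observes her own contract and payoff. Her long-run utility is the expected upper limit of her average payoff.

\textbf{Lists and rules.}
A list $L_v$ is a strict ranking of a subset of $\E_v$, and $L=(L_v)$ is a profile. A contract is \emph{live} if all its members list it. A \emph{rule} maps each profile to a lottery over assignments. It is \emph{individually rational} if it uses only live contracts.

An agent can lie, and she can also spoil her trials so that others rank her contracts lower. The next definition covers both.

\begin{definition}\label{def:ic}
A profile $L'$ is a \emph{manipulation of $L$ by $v$} if $L'_v$ is arbitrary and, for every $w\ne v$:
\begin{enumerate}
\item $L_w$ and $L'_w$ contain the same contracts outside $\E_v$, in the same order;
\item each $e\in\E_v$ on $L'_w$ is also on $L_w$, and every contract outside $\E_v$ that is above $e$ in $L_w$ is above $e$ in $L'_w$.
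\end{enumerate}
A rule is \emph{manipulation-proof} if, for all such $L,L',v$ and every initial segment $S$ of $L_v$, the probability that $v$ receives a contract in $S$ is at least as large at $L$ as at $L'$.
\end{definition}

Changing only $L_v$ gives the usual strategyproofness in the sense of stochastic dominance.

\begin{definition}
A live contract $e$ \emph{blocks} an assignment if each member of $e$ is idle or ranks $e$ above her assigned contract. A rule is \emph{$\epsilon$-stable} if, for every profile, every agent $v$ and every $k\le r$, the expected number of blocking contracts in $\E_v$ with $k$ members is at most $\epsilon n^{k-1}$.
\end{definition}

Thus an agent who leaves and assembles a random new team is unlikely to find one in which everyone gains.

\textbf{Planner's problem.}
The planner wants a rule that is individually rational, manipulation-proof and $\epsilon$-stable. The value $\epsilon=0$ is impossible in general, because stable assignments need not exist \cite{GS,Alkan}.

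\subsection{Proposed mechanism and its properties}\label{sec:mech}

\textbf{Matching rule.}
We keep the three phases of \cite{AS} and replace the algorithm in the last one.
\begin{enumerate}
\item \textbf{Assessment phase.} Every contract is tried for one slot, in a fixed order.
\item \textbf{Reporting phase.} All agents simultaneously submit lists.
\item \textbf{Operational phase.} One assignment is drawn from the lottery below and is kept forever.
\end{enumerate}

Assume $\epsilon\le1$, and put
\[
\eta=\frac1{\lceil 4qr/\epsilon\rceil},\qquad d=\eta^{-r},\qquad \tau=\frac1{4dr},\qquad \lambda_e=\frac{d}{qr}\,n^{1-|e|}.
\]
Write $\lambda(S)=\sum_{e\in S}\lambda_e$. For distinct agents $v$ and $w$,
\begin{equation}\label{eq:deg}
\lambda(\E_v)\le d,\qquad \lambda(\E_v\cap\E_w)\le d/n .
\end{equation}
In particular $\lambda_e\le d/n$. An integer $\Lambda$ and a number $\theta>0$, depending only on $r,q,\epsilon$, are fixed in the Appendix.

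\textbf{Step 1: fixed-point equations.}
Fix a profile. For a live $e$ and $v\in e$, let $U_{v,e}$ be the set of live contracts that $v$ ranks above $e$. Vectors are indexed by these pairs $(v,e)$. Give each agent a variable $z_v$, and set $\lambda_{v,e}=\lambda_e\prod_{w\in e\setminus v}z_w$. For a set $U$ of live contracts of $v$, define
\[
A_v(x,U)=\prod_{f\in U}(1-\lambda_{v,f}x_{v,f}),\qquad
\Gamma(x)_{v,e}=\prod_{w\in e\setminus v}A_w(x,U_{w,e}).
\]
To interpret these formulas, take $z=\one$. Imagine that each contract $f$ is offered with probability $\lambda_f$, and that $v$'s teammates would accept it with probability $x_{v,f}$. Then $A_v(x,U_{v,e})$ is the probability that $v$ has nothing better than $e$. The equation $x=\Gamma(x)$ says that these probabilities are consistent.

\textbf{Step 2: a finite library.}
An \emph{expression} $X$ is a finite rooted tree with a rational label $c_s$ on every non-root node. Among the children of any node, the positive labels sum to at most $2$ and the negative labels sum to at least $-\tau$. Working up from the leaves, set
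\begin{equation}\label{eq:forward}
x^t=\sum_{s\text{ child of }t}c_s\,y^s,\qquad y^t=\Gamma(x^t).
\end{equation}
A leaf has $x^t=0$. The \emph{value} $x_X$ is $x^t$ at the root, and $\dep X$ is the depth of the tree.

\begin{proposition}\label{prop:library}
For every integer $\Lambda\ge1$ and every $\theta>0$ there is a finite set $\X$ of expressions with the following property. For every market with $n$ sufficiently large and every profile, some $X\in\X$ satisfies, at $z=\one$,
\[
\|\Gamma(x_X)-x_X\|_\infty\le\theta_X:=\theta\Lambda^{-\dep X}.
\]
\end{proposition}

We measure the error of each $X\in\X$ by
\[
R_X=\frac1{dn}\sum_v z_v\sum_{e\in\E_v\text{ live}}\lambda_{v,e}\bigl(\Gamma(x_X)-x_X\bigr)_{v,e}^2 .
\]
At $z=\one$ the vector $R=(R_X)$ lies in the compact set
\[
\Omega=\{R\in[0,16]^{\X}:R_X\le\theta_X^2\text{ for some }X\}.
\]
On $\Omega$, let $\bar\omega_X(R)$ be proportional to $\max\{0,4\theta_X^2-R_X\}$, with $\sum_X\bar\omega_X=1$. These functions are continuous. So we can choose real polynomials $\omega_X$ with $|\omega_X-\bar\omega_X|\le\theta_X/|\X|$ on $\Omega$.

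\textbf{Step 3: correction.}
For $X\in\X$, let $X^+$ be the expression obtained by adding two nodes above the root, with labels $1$. Call its root $o$, so that $x^o=\Gamma^2(x_X)$. For the nodes $t$ of $X^+$ put
\[
a^t_v(U)=A_v(x^t,U),\qquad b_v(U)=A_v(y^o,U).
\]
Start from $\sigma^o_v=b_v-a^o_v$ and work down the tree:
\begin{align}
g^t_{v,e}&=\sum_{w\in e\setminus v}\sigma^t_w(U_{w,e})\prod_{i\in e\setminus\{v,w\}}a^t_i(U_{i,e}),\notag\\
F^t_v(U)&=\sum_{f\in U}\lambda_{v,f}\,g^t_{v,f}\,a^t_v(U\setminus f),\label{eq:backward}\\
\sigma^s_v(U)&=-c_s\,F^t_v(U)\qquad\text{for each child $s$ of $t$.}\notag
\end{align}
For a live $e$ and sets $\U=(U_w)_{w\in e}$ of live contracts of its members, define
\begin{equation}\label{eq:p}
p^X_e(\U)=\prod_{w\in e}a^o_w(U_w)+\sum_t\sum_{w\in e}\sigma^t_w(U_w)\prod_{i\in e\setminus w}a^t_i(U_i).
\end{equation}
Write $\U_e=(U_{w,e})_{w\in e}$.

\textbf{Step 4: removing self-influence.}
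Everything so far is a polynomial in $z$. For a polynomial $G$, let $\langle G\rangle$ be the sum of the coefficients of its square-free monomials. For each live $e$ define
\begin{equation}\label{eq:pi}
\pi_e=\lambda_e\Bigl\langle\,\prod_{w\in e}z_w\sum_{X\in\X}\omega_X(R)\,p^X_e(\U_e)\Bigr\rangle .
\end{equation}
The bracket discards every term in which an agent appears twice. It thereby removes every route by which an agent could affect her own options.

\textbf{Step 5: the draw.}
Now set $z=\one$, and let
\begin{equation}\label{eq:m}
\hat\pi^X_e=\lambda_e\prod_{w\in e}a^o_w(U_{w,e}),\qquad
\bar\pi_e=\sum_X\bar\omega_X(R)\,\hat\pi^X_e,\qquad
m^X_e=(1-\eta)\,\frac{\pi_e}{\bar\pi_e}\,\hat\pi^X_e .
\end{equation}
Draw $X$ with probability $\bar\omega_X(R)$. Then draw an assignment that contains each live $e$ with probability exactly $m^X_e$, and contains no other contract. The Appendix shows that this is possible for large $n$. Overall, $e$ is assigned with probability $(1-\eta)\pi_e$.

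\begin{theorem}\label{thm:main}
\textbf{Exact incentives and near-stability.}
For all $r\ge2$, $q\ge1$ and $\epsilon\in(0,1]$ there is $n_0$ such that, in every market with $n\ge n_0$ agents, the rule above is well defined, individually rational, manipulation-proof and $\epsilon$-stable.
\end{theorem}

The theorem places no restriction on the lists. To pass to the repeated game we need one condition on effort.

\begin{assumption}\label{as:effort}
\textbf{Full effort is best when a contract is worth having.}
For every contract $e$, member $v$ and effort vector $\boldsymbol\alpha$, we have $u_v(e,\boldsymbol\alpha)\le\max\{0,\bar u_v(e)\}$.
\end{assumption}

The model of \cite{AS} satisfies this. There a worker's payoff is a constant multiple of her squared effort, and a client's payoff increases with output over the feasible range. The assumption excludes profitable free-riding within a team. It allows an agent to shirk in a trial in order to change the final assignment.

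The \emph{honest strategy} exerts full effort whenever the agent is assigned. It lists the contracts that paid her a positive amount in the assessment phase, in decreasing order of that payoff. Ties follow a fixed order of $\E$.

\begin{theorem}\label{thm:dyn}
\textbf{Equilibrium and long-run stability.}
Let $n\ge n_0$ and let Assumption~\ref{as:effort} hold. If the others are honest, no agent can raise her long-run utility by any deviation, even if she knows all payoff functions. In this equilibrium all long-run payoffs are nonnegative. Each agent belongs in expectation to at most $\epsilon n^{k-1}$ contracts of size $k$ whose members could all strictly gain by leaving to work under that contract.
\end{theorem}

Our last result concerns efficiency. Consider the market whose contracts are all pairs $(T,\ell)$, where $T$ is a team of $2$ to $r$ agents and $\ell\in(\gamma\mathbb Z\cap[-r,r])^T$ is a vector of transfers with sum zero. Here $\gamma>0$ is a grid step. Every assignment balances the budget.

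\begin{assumption}\label{as:classes}
\textbf{Productivity classes.}
Payoffs have the form $\bar u_v(T,\ell)=\psi_v(T)+\ell_v$ with $|\psi_v(T)|\le1$. The agents can be divided into at most $K$ classes so that the surplus $s(T)=\sum_{v\in T}\psi_v(T)$ depends only on the multiset of classes in $T$.
\end{assumption}

Let $\mathrm{OPT}$ be the largest total surplus of a family of disjoint teams.

\begin{theorem}\label{thm:surplus}
\textbf{Nearly optimal surplus.}
For all $r$, $K$ and $\epsilon>0$ there are $\gamma$, $\epsilon'$ and $n_1$ with the following property. If $n\ge n_1$ and Assumption~\ref{as:classes} holds, the rule of Theorem~\ref{thm:main} with accuracy $\epsilon'$, applied to the honest lists, gives expected total payoff at least $\mathrm{OPT}-\epsilon n$.
\end{theorem}

The planner needs to know neither the classes nor the function $s$. Manipulation-proofness continues to hold whether or not the assumption is true. All proofs are in the Appendix.

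\section{Extensions}

\textbf{Other markets.}
The contract set is arbitrary, so Theorem~\ref{thm:main} applies without change to several familiar problems:
\begin{itemize}
\item clients who hire up to $r-1$ workers, with complementarities and preferences over colleagues;
\item two-sided matching in which the parties also choose a payment rule from a fixed finite set;
\item roommates, three-sided matching, and exchange along cycles of bounded length;
\item matching with couples, where a couple is one agent who signs with two positions.
\end{itemize}

\textbf{What is not proved.}
Proposition~\ref{prop:library} uses compactness, so we have no explicit $n_0$, and we do not propose the rule for practical use. The incentive guarantee concerns single agents and is taken over the planner's lottery. It does not cover joint manipulations or agents who know the outcome of the draw. Theorem~\ref{thm:dyn} gives an ex post equilibrium, not dominance in the repeated game. It also uses the fact that a finite assessment phase costs nothing in the limit of means.

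Finally, $\epsilon$-stability counts blocking contracts against all possible teams. It is informative when agents have many acceptable teams. It does not control a small specified family of deviations, such as replacing one member of an existing large team.

\section{Conclusion}

In large markets with bounded teams and bounded contract menus, exact incentives for every agent are compatible with a vanishing share of blocking contracts, at every preference profile. This requires randomization in our construction, but no lattice structure, uniqueness of equilibrium or distributional assumption. Two questions remain open here: how fast the blocking share can vanish for teams, and whether a deterministic rule can make it vanish at all.

\section{Appendix}

Throughout, $C$ denotes constants that depend only on $r,q,\epsilon$, and $n\ge8d$. The same dependence is understood in $O(\cdot)$ unless we say otherwise.

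\subsection{Basic estimates}

In this subsection and the next, $z=\one$. Let $\B$ be the set of vectors with entries in $[-2\tau,4]$, and put $\kappa=\exp(-8dr)$. For $x\in\B$, \eqref{eq:deg} gives
\[
\exp(-8d)\le A_v(x,U)\le\exp(2\tau d)=\exp(1/2r).
\]
Hence every product of at most $r$ such numbers lies in $[\kappa,2]$. In particular, all entries of $\Gamma(x)$ lie in $[\kappa,2]$. By induction, every $x^t$ in every expression lies in $\B$. Also $\|\Gamma x-x\|_\infty\le4$ on $\B$, so $R_X\le\|\Gamma x_X-x_X\|_\infty^2\le16$, as used in Step 2.

We need a weak seminorm,
\[
\|x\|_*=\frac1n\sum_v\max_S\Bigl|\sum_{f\in S}\lambda_fx_{v,f}\Bigr|\le d\,\|x\|_\infty ,
\]
where $S$ runs over the initial segments of $v$'s ranking of her live contracts. For a family $\sigma=(\sigma_v)$ of set functions, let $[\sigma]$ be the least $B$ such that
\[
|\sigma_v(U)|\le B,\qquad |\sigma_v(U\cup f)-\sigma_v(U)|\le B\lambda_f\qquad\text{for all }v,U,f.
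\]

\begin{lemma}\label{lem:smooth}
For $x,x'\in\B$:
\begin{enumerate}
\item[(a)] $[A(x,\cdot)]\le C$ and $[A(x,\cdot)-A(x',\cdot)]\le C\|x-x'\|_\infty$;
\item[(b)] $\|\Gamma x-\Gamma x'\|_\infty\le C\|x-x'\|_\infty$;
\item[(c)] $\|\Gamma^2x-\Gamma^2x'\|_\infty\le C\|x-x'\|_*+C/n$.
\end{enumerate}
\end{lemma}

\pf Changing one factor at a time gives
\begin{equation}\label{eq:lip}
|A_v(x,U)-A_v(x',U)|\le C\sum_{f\in U}\lambda_f|x_{v,f}-x'_{v,f}|.
\end{equation}
For $f\notin U$ we have $A_v(x,U\cup f)-A_v(x,U)=-\lambda_fx_{v,f}A_v(x,U)$. These two facts give (a) and (b).

Let $\Delta_w$ be the maximum for agent $w$ in the definition of $\|x-x'\|_*$. Since $\log A_w(x,U)=-\sum_{f\in U}\lambda_fx_{w,f}+O(1/n)$,
\[
|(\Gamma x-\Gamma x')_{v,e}|\le C\sum_{w\in e\setminus v}\Delta_w+C/n .
\]
Multiply by $\lambda_e$ and sum over the live $e\in\E_v$. By the second bound in \eqref{eq:deg}, the result is at most $C\|x-x'\|_*+C/n$, for every $v$. Applying \eqref{eq:lip} to $\Gamma x$ and $\Gamma x'$ proves (c). \epf

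\begin{lemma}\label{lem:compact}
For every $\rho>0$ there is $M$, independent of the market and the profile, such that the set
\[
\Gamma(\B)\ \cup\ \bigl\{(\Gamma x-\Gamma x')/h:\ x,x'\in\B,\ h>0,\ \|x-x'\|_\infty\le h\bigr\}
\]
contains at most $M$ vectors at pairwise $\|\cdot\|_*$-distance more than $\rho$.
\end{lemma}

\pf Order the agents. Call $y$ a \emph{product vector} if, for some $k\le r$ and some families $\sigma^1,\dots,\sigma^{k-1}$ with $[\sigma^j]\le B$,
\[
y_{v,e}=\prod_{j=1}^{k-1}\sigma^j_{w_j}(U_{w_j,e})\qquad\text{when }e\setminus v=\{w_1<\dots<w_{k-1}\},
\]
and $y_{v,e}=0$ when $|e|\ne k$. Take $B\ge1$ to be the constant in Lemma~\ref{lem:smooth}(a). Splitting by $k$ and telescoping the difference of products, every vector in the statement is a sum of at most $r^2$ product vectors. A maximal separated family is a net, and nets can be added. So it suffices to bound the size of a $\rho$-separated family $\mathcal Y$ of product vectors with a common $k$, for every $\rho$.

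For each $v$, choose at most $Q+1$ initial segments so that every initial segment differs from a chosen one by a set of weight at most $d/Q$. Write $Y_{v,S}=\sum_{f\in S}\lambda_fy_{v,f}$. For two product vectors,
\begin{equation}\label{eq:grid}
\|y-y'\|_*\le\frac1n\sum_v\sum_{S\text{ chosen}}|Y_{v,S}-Y'_{v,S}|+\frac{2B^rd}{Q}.
\end{equation}
Fix $Q$ so that the last term is at most $\rho/4$.

Let $T$ be a uniformly random $(k-1)$-tuple of agents. Then $Y_{v,S}$ is the mean of $\frac d{qr}\sum_f y_{v,f}$, where the sum is over the $f\in S$ for which $f\setminus v$, written in increasing order, equals $T$. This random variable is bounded by $dB^r$. Let $\hat Y_{v,S}$ be its average over $N$ independent tuples, with the same tuples used for all $y,v,S$. The error
\[
\frac1n\sum_v\sum_{S\text{ chosen}}|\hat Y_{v,S}-Y_{v,S}|
\]
has mean at most $(Q+1)dB^r/\sqrt N$. Fix $N$ so that this is at most $\rho/16$. By Markov's inequality and averaging, some sample gives error at most $\rho/8$ for at least half of $\mathcal Y$. Fix that sample.

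On initial segments, $\sigma^j_w(U)=\phi^j_w(\lambda(U))$ for a $B$-Lipschitz function $\phi^j_w:[0,d]\to[-B,B]$. The estimates $\hat Y$ depend on $y$ only through at most $Nr$ of these functions, namely those of the sampled agents. If each changes by at most $\xi$ in the supremum norm, every $\hat Y_{v,S}$ changes by at most $drB^r\xi$. Choose $\xi$ with $(Q+1)drB^r\xi\le\rho/4$.

By the Arzel\`a--Ascoli theorem, the tuples of functions fall into a bounded number of classes of diameter at most $\xi$. By \eqref{eq:grid}, two accurately estimated vectors in one class are within $\rho/4+\rho/8+\rho/8+\rho/4<\rho$. So $|\mathcal Y|$ is at most twice the number of classes. \epf

\subsection{Proof of Proposition \ref{prop:library}}

There are countably many expressions; enumerate them. Suppose the proposition fails. Then for every $j$ there is a market with at least $j$ agents, and a profile, at which none of the first $j$ expressions satisfies the inequality.

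\textbf{A limit space.}
Fix a free ultrafilter on the indices $j$. Consider sequences $(x_j)$, with one vector for each of these profiles, that are bounded in the supremum norm. Give them the seminorm $\|x\|_\infty=\lim_j\|x_j\|_\infty$, with the limit along the ultrafilter. The quotient by the null sequences is a Banach space, the ultraproduct \cite{Heinrich}. Define $\|\cdot\|_*$ by the same limit.

On the classes of sequences with $x_j\in\B$, the map $\Gamma$ acts term by term. By Lemma~\ref{lem:smooth}, for an integer $C_1$,
\begin{equation}\label{eq:limit}
\|\Gamma x-\Gamma x'\|_\infty\le C_1\|x-x'\|_\infty,\qquad
\|\Gamma^2x-\Gamma^2x'\|_\infty\le C_1\|x-x'\|_* .
\end{equation}
The set in Lemma~\ref{lem:compact}, formed in the limit space, is totally bounded for $\|\cdot\|_*$. Indeed, a finite separated family in the limit gives a separated family at some index $j$, with $2h$ in place of $h$.

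Each expression $X$ has a value $x_X$ in this space. Let $\mathcal D$ be the $\|\cdot\|_\infty$-closure of these values. Expressions are closed under $\Gamma$, by adding a root. They are closed under rational convex combinations, by merging roots and scaling labels. So $\mathcal D$ is closed and convex, and $\Gamma(\mathcal D)\subseteq\mathcal D$.

\textbf{A fixed point in $\mathcal D$.}
Given $\rho>0$, take a finite $\rho$-net $y_1,\dots,y_N$ of $\Gamma(\mathcal D)$ for $\|\cdot\|_*$, chosen inside $\Gamma(\mathcal D)$. Send a point $x$ of its convex hull to the average of the $y_i$ with weights proportional to $\max\{0,2\rho-\|\Gamma x-y_i\|_*\}$. This is a continuous self-map of the hull. Brouwer's theorem gives $x_\rho\in\mathcal D$ with $\|\Gamma x_\rho-x_\rho\|_*\le2\rho$.

By total boundedness, along some sequence $\rho\to0$ the vectors $\Gamma x_\rho$ are Cauchy for $\|\cdot\|_*$. So are the $x_\rho$. By \eqref{eq:limit}, $\Gamma^2x_\rho$ converges in $\|\cdot\|_\infty$ to some $x^*\in\mathcal D$, and $\|\Gamma^3x_\rho-\Gamma^2x_\rho\|_\infty\to0$. Hence $\Gamma x^*=x^*$.

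\textbf{Fast convergence to $x^*$.}
Put $\beta=1/(2\Lambda^3)$. The set
\[
\mathcal Q=\bigl\{(\Gamma x-x^*)/h:\ x\in\mathcal D,\ h>0,\ \|x-x^*\|_\infty\le h\bigr\}
\]
is totally bounded for $\|\cdot\|_*$, because $x^*=\Gamma x^*$. It lies in the closed linear span of the vectors $\Gamma(x_X)$. So there is a finite set $\Phi$ of rational linear combinations of such vectors that approximates every element of $\mathcal Q$ within $\beta/C_1$ in $\|\cdot\|_*$.

Choose a rational $h_0>0$ so small that, for each $\phi\in\Phi$, the coefficients of $h_0\phi$ have absolute sum at most $\tau$. Choose an expression $X_0$ with $\|x_{X_0}-x^*\|_\infty\le h_0$. Put $h_k=h_0\beta^k$.

Suppose $\|x_{X_k}-x^*\|_\infty\le h_k$. Pick $\phi\in\Phi$ within $\beta/C_1$ of $(\Gamma x_{X_k}-x^*)/h_k$. The vector $x'=\Gamma x_{X_k}-h_k\phi$ is the value of an expression, since its labels obey the two constraints. It satisfies $\|x'-x^*\|_*\le\beta h_k/C_1$. Let $X_{k+1}$ be the expression with value $\Gamma^2x'$. By \eqref{eq:limit}, $\|x_{X_{k+1}}-x^*\|_\infty\le h_{k+1}$.

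Let $D_0$ bound the depths of $X_0$ and of the expressions occurring in $\Phi$. Then $\dep X_k\le D_0+3k$, and
\[
\Lambda^{\dep X_k}\,\|\Gamma x_{X_k}-x_{X_k}\|_\infty\le(1+C_1)\,h_0\,\Lambda^{D_0}\,2^{-k}.
\]
For large $k$ this is less than $\theta$. That one expression then satisfies the required inequality for infinitely many $j$, a contradiction. \epf

\subsection{The correction}

Fix $X\in\X$ and the quantities of Step 3. The first lemma is a polynomial identity in $z$. It shows that, for every member at once, \eqref{eq:p} is a marginal value of a set function.

\begin{lemma}\label{lem:identity}
Let $H^X_v(U)=1-b_v(U)+\sum_tF^t_v(U)$. Let $e$ be live and $v\in e$. Let $\U$ have $U_w=U_{w,e}$ for $w\ne v$, and any set $U_v=U$ with $e\notin U$. Then
\[
\lambda_{v,e}\,p^X_e(\U)=H^X_v(U\cup e)-H^X_v(U).
\]
\end{lemma}

\pf Separating the factors that belong to $v$ in \eqref{eq:p} gives
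\[
p^X_e(\U)=a^o_v(U)y^o_{v,e}+\sum_t\bigl(\sigma^t_v(U)y^t_{v,e}+a^t_v(U)g^t_{v,e}\bigr).
\]
We have $a^o_v+\sigma^o_v=b_v$. By \eqref{eq:forward} and \eqref{eq:backward}, $\sum_{s\ne o}\sigma^s_v(U)y^s_{v,e}=-\sum_tF^t_v(U)x^t_{v,e}$. Thus
\[
p^X_e(\U)=b_v(U)y^o_{v,e}+\sum_t\bigl(a^t_v(U)g^t_{v,e}-F^t_v(U)x^t_{v,e}\bigr).
\]
The claim now follows from the definitions, which give
\begin{equation}\label{eq:incr}
\begin{aligned}
b_v(U\cup e)-b_v(U)&=-\lambda_{v,e}\,y^o_{v,e}\,b_v(U),\\
F^t_v(U\cup e)-F^t_v(U)&=\lambda_{v,e}\bigl(a^t_v(U)g^t_{v,e}-F^t_v(U)x^t_{v,e}\bigr).
\end{aligned}
\end{equation}
\epf

\begin{lemma}\label{lem:size}
There is an integer $\Lambda$, depending only on $r,q,\epsilon$, such that for every expression $X$, at $z=\one$,
\[
\Sigma_X:=\sum_t[\sigma^t]\le\Lambda^{\dep X+3}\,\|y^o-x^o\|_\infty .
\]
\end{lemma}

\pf Lemma~\ref{lem:smooth}(a) gives $[\sigma^o]\le C_0\|y^o-x^o\|_\infty$. From \eqref{eq:backward}, $\|g^t\|_\infty\le C[\sigma^t]$. Then \eqref{eq:deg} and \eqref{eq:incr} give $[F^t]\le C_0[\sigma^t]$, after enlarging $C_0$. The labels of the children of $t$ have absolute sum at most $3$. So the sum of $[\sigma^t]$ over a level of the tree is at most $3C_0$ times the sum over the level above. Since $\dep X^+=\dep X+2$, any integer $\Lambda\ge3C_0+1$ will do. \epf

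We use this $\Lambda$ in the mechanism. The remaining choices are made in the order $\theta,\X,(\omega_X),n_0$. We take $\theta$ small enough for the finitely many requirements below.

Call $X$ \emph{accepted} if $\bar\omega_X(R)>0$ at $z=\one$. For accepted $X$, the Cauchy--Schwarz inequality gives $\|\Gamma x_X-x_X\|_*\le d\sqrt{R_X}\le2d\theta_X$. By Lemma~\ref{lem:smooth}(c), $\|y^o-x^o\|_\infty\le C\theta_X+C/n$. The library is finite, so for large $n$ Lemma~\ref{lem:size} yields
\begin{equation}\label{eq:accepted}
\|y^o-x^o\|_\infty\le C\theta,\qquad\Sigma_X\le C\theta\qquad(X\text{ accepted}).
\end{equation}
For every $X\in\X$, accepted or not, $\Sigma_X\le C\Lambda^{\dep X}$.

\subsection{The effect of the bracket}

The definition of $\langle\cdot\rangle$ gives, for every polynomial $G$,
\begin{equation}\label{eq:bracket}
\langle z_vG\rangle=\langle G|_{z_v=0}\rangle,\qquad\langle z_v^2G\rangle=0 .
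\end{equation}
The bracket is also an expectation. Let the $z_v=2\exp(\mathrm i\vartheta_v)$ be independent, where $\vartheta_v$ has density $(1+\cos\vartheta)/2\pi$ on $[0,2\pi]$. Then $\mathbb Ez_v=1$ and $\mathbb Ez_v^k=0$ for all $k\ge2$. Hence $\langle G\rangle=\mathbb E\,G(z)$.

In the next lemma, $z$ has this distribution, except that one variable may be set to zero. Call a family of polynomials \emph{concentrated} if
\[
|G(z)|\le C',\qquad\mathbb E|G(z)-G(\one)|\le C'n^{-1/2}
\]
for all its members. The constant $C'$ may depend on $\X$ and $(\omega_X)$, but not on the market, the profile or the indices.

\begin{lemma}\label{lem:lln}
The quantities $x^t_{v,e}$, $y^t_{v,e}$, $g^t_{v,e}$, $a^t_v(U)$, $b_v(U)$, $F^t_v(U)$, $\sigma^t_v(U)$ and $R_X$ are concentrated. So is any fixed polynomial in them.
\end{lemma}

\pf In this proof, implied constants may depend on $\X$ and $(\omega_X)$. Sums and products of boundedly many concentrated quantities are concentrated.

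Suppose $(\xi_f)$ is concentrated and $U\subseteq\E_v$. We claim that $\sum_{f\in U}\lambda_{v,f}\xi_f$ is concentrated. It is bounded, by \eqref{eq:deg} and $|z_w|\le2$. Replacing each $\xi_f$ by $\xi_f(\one)$ changes it by $O(n^{-1/2})$ in mean. If an agent other than $v$ has her variable set to zero, the contracts containing her contribute $O(1/n)$.

Every other term has the correct mean. Two such terms are independent unless their contracts share a member other than $v$. By \eqref{eq:deg}, those pairs have total weight $\sum\lambda_f\lambda_{f'}\le rd^2/n$. So the variance is $O(1/n)$, which proves the claim.

If $(\xi_f)$ and $(\xi'_f)$ are bounded, then $\lambda_f\le d/n$ gives
\begin{align*}
\prod_{f\in U}(1-\lambda_{v,f}\xi_f)&=\exp\Bigl(-\sum_{f\in U}\lambda_{v,f}\xi_f\Bigr)+O(1/n),\\
\sum_{f\in U}\lambda_{v,f}\xi'_f\prod_{f'\in U\setminus f}(1-\lambda_{v,f'}\xi_{f'})
&=\Bigl(\sum_{f\in U}\lambda_{v,f}\xi'_f\Bigr)\prod_{f\in U}(1-\lambda_{v,f}\xi_f)+O(1/n).
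\end{align*}
So these two operations also preserve concentration. Induction up and then down each of the finitely many trees covers everything except $R_X$. Finally, $R_X=\frac1n\sum_vz_v\Xi_v$ with $\Xi_v$ concentrated, and $\frac1n\sum_vz_v\Xi_v(\one)$ has variance $O(1/n)$. \epf

Let $Z$ be a square-free monomial of degree at most $2r$, and let $G$ be concentrated. Since $Z$ is bounded and has mean one,
\begin{equation}\label{eq:transfer}
\langle ZG\rangle=G(\one)+o(1).
\end{equation}
The same holds with $G|_{z_v=0}$ on the left, and still $G(\one)$ on the right. Here $o(1)$ is uniform over markets and profiles.

At $z=\one$, formula \eqref{eq:p} gives $p^X_e(\U)=\prod_wa^o_w(U_w)+O(\Sigma_X)$. Replacing $\omega_X$ by $\bar\omega_X$ in $\sum_X\omega_Xp^X_e$ therefore costs at most
\[
\sum_X\frac{\theta_X}{|\X|}\,C\Lambda^{\dep X}=C\theta .
\]
With \eqref{eq:accepted} and \eqref{eq:transfer}, for large $n$,
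\begin{equation}\label{eq:value}
\Bigl\langle Z\sum_X\omega_X(R)\,p^X_e(\U)\Bigr\rangle=\sum_X\bar\omega_X(R)\prod_{w\in e}a^o_w(U_w)+O(\theta).
\end{equation}
The right side is evaluated at $z=\one$, and its main term is at least $\kappa$. The estimate also holds if a variable not occurring in $Z$ is set to zero on the left.

\begin{lemma}\label{lem:sign}
Let $e$ be live and $v\in e$. For tuples $\U$ in which $U_w\cap\E_v=\emptyset$ for all $w\ne v$, define
\[
J_e(\U)=\Bigl\langle\lambda_{v,e}\sum_X\omega_X(R)\,p^X_e(\U)\Big|_{z_v=0}\Bigr\rangle .
\]
For $\theta$ small and $n$ large, $J_e$ is nonnegative and is nonincreasing in each set $U_w$, including $U_v$.
\end{lemma}

\pf Nonnegativity follows from \eqref{eq:value}. Now add a live contract $f$ to $U_w$. The expression \eqref{eq:p} is linear in the numbers $a^t_w(U_w)$ and $\sigma^t_w(U_w)$. By \eqref{eq:incr} and the similar formula for $a^t_w$, the change in each of them is $\lambda_{w,f}$ times a concentrated polynomial. So $p^X_e$ changes by $-\lambda_{w,f}D^X$, with $D^X$ concentrated.

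At $z=\one$, the definition of $[\sigma^t]$ gives
\[
D^X=x^o_{w,f}\prod_{i\in e}a^o_i(U_i)+O(\Sigma_X).
\]
The first term is at least $\kappa^2$, because $x^o\in\Gamma(\B)$.

Write $\lambda_{v,e}\lambda_{w,f}=\lambda_e\lambda_fZ$. The monomial $Z$ does not contain $z_v$, since either $w=v$ or $v\notin f$. The change in $J_e$ is
\[
-\lambda_e\lambda_f\Bigl\langle Z\sum_X\omega_X(R)D^X\Big|_{z_v=0}\Bigr\rangle .
\]
If $Z$ is not square-free, this is exactly zero by \eqref{eq:bracket}. Otherwise the argument for \eqref{eq:value} shows that the bracket is at least $\kappa^2-C\theta$, which is positive. \epf

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{The lottery exists.}
We use the following theorem of Pippenger and Spencer \cite{PS}, in the form given by Kahn \cite{Kahn}.
\begin{quote}
For every $k$ and $\zeta>0$ there is $\delta>0$ such that the following holds for all large $\Delta$. If a hypergraph has edges of size at most $k$, degrees at most $\Delta$, and at most $\delta\Delta$ edges through any two vertices, then its edges can be partitioned into at most $(1+\zeta)\Delta$ matchings.
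\end{quote}
Repeated edges cause no difficulty, because each copy can be given a private extra vertex.

From \eqref{eq:pi} and \eqref{eq:value}, $\pi_e=\bar\pi_e+O(\theta)\lambda_e$. Since $\bar\pi_e\ge\kappa\lambda_e$, we have $\pi_e/\bar\pi_e=1+O(\theta)$.

Let $X$ be accepted. Then $x^o\ge0$, so $0<a^o_v\le1$. For an initial segment $U$ of $v$'s live contracts, telescoping gives
\[
\sum_{f\in U}\lambda_f\,a^o_v(U_{v,f})\,x^o_{v,f}=1-a^o_v(U).
\]
Also $\hat\pi^X_f=\lambda_fa^o_v(U_{v,f})y^o_{v,f}$. By \eqref{eq:accepted},
\begin{equation}\label{eq:mass}
\begin{aligned}
\sum_{f\in U}\hat\pi^X_f&=1-a^o_v(U)+O(\theta),\\
\sum_{f\in U}m^X_f&=(1-\eta)\bigl(1-a^o_v(U)\bigr)+O(\theta).
\end{aligned}
\end{equation}
For small $\theta$, the numbers $m^X_e$ lie in $[0,2\lambda_e]$ and sum to at most $1-\eta/2$ at each agent. They sum to at most $2d/n$ at each pair of agents.

For an integer $N$, take $\lceil Nm^X_e\rceil$ copies of every live $e$. Degrees are at most $(1-\eta/2)N+|\E|$, and any two agents lie in at most $2dN/n+|\E|$ copies. For $n$ large, and then $N$ large, the quoted theorem partitions the copies into $N$ matchings, some possibly empty. Copies of one contract lie in different matchings.

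A uniformly chosen matching thus contains $e$ with probability $\lceil Nm^X_e\rceil/N\ge m^X_e$. Discarding $e$ with a suitable probability makes this exactly $m^X_e$. So Step 5 is well defined. It uses only live contracts, and by \eqref{eq:m} it assigns $e$ with overall probability $(1-\eta)\pi_e$.

\textbf{Stability.}
Condition on the drawn $X$. A live $e$ can block only if no member $w$ holds a contract in $U_{w,e}$. By \eqref{eq:mass}, this has probability at most
\[
\min_{w\in e}a^o_w(U_{w,e})+\eta+O(\theta).
\]
For at most $r$ numbers in $[0,1]$, the minimum is at most $\eta$ plus $\eta^{1-r}$ times their product. Since $\eta^{1-r}=\eta d$, we obtain from \eqref{eq:mass}
\[
\sum_{e\in\E_v}\lambda_e\Pr(e\text{ blocks})\le d\bigl(2\eta+O(\theta)\bigr)+\eta d\sum_{e\in\E_v\text{ live}}\hat\pi^X_e\le4\eta d
\]
for small $\theta$. A contract of size $k$ has $\lambda_e=dn^{1-k}/(qr)$. So the expected number of blocking contracts of size $k$ in $\E_v$ is at most $4qr\eta\,n^{k-1}\le\epsilon n^{k-1}$.

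\textbf{Manipulation-proofness.}
Fix $v$ and set $z_v=0$. Let $L^-$ be the profile with all contracts of $\E_v$ deleted. A manipulation by $v$ does not change $L^-$.

Call $e\in\E_v$ \emph{open} if all its other members list it. Its \emph{standing} is the tuple $(U_w)_{w\in e\setminus v}$, where $U_w$ is the set of live contracts of $L^-$ that $w$ ranks above $e$. A manipulation can only close contracts and enlarge these sets.

If $w\ne v$ and $f$ contains both $v$ and $w$, then $\lambda_{w,f}=0$. Induction up and then down each tree therefore shows two facts.
\begin{enumerate}
\item For $w\ne v$, the numbers $a^t_w(U)$, $b_w(U)$, $F^t_w(U)$ and $\sigma^t_w(U)$ depend only on $L^-$ and $U\setminus\E_v$. Each $R_X$ depends only on $L^-$.
\item For $e\in\E_v$, the numbers $x^t_{v,e}$, $y^t_{v,e}$ and $g^t_{v,e}$ depend only on $L^-$ and the standing of $e$.
\end{enumerate}
For a set $S$ of open contracts, define
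\[
h(S)=\Bigl\langle\sum_X\omega_X(R)\,H^X_v(S)\Big|_{z_v=0}\Bigr\rangle ,
\]
computed at the profile in which $v$ lists all of $\E_v$. By the two facts, $h(S)$ depends only on $L^-$ and on the standings of the contracts in $S$. In particular, it can be computed with any list of $v$ that contains $S$. Also $h(\emptyset)=0$.

For an open $e\notin S$, Lemma~\ref{lem:identity} and the first fact give
\begin{equation}\label{eq:marginal}
h(S\cup e)-h(S)=J_e(\U),
\end{equation}
where $U_v=S$ and the other sets form the standing of $e$. By Lemma~\ref{lem:sign}, $h$ is nondecreasing and submodular.

Changing only the standing of $e$ leaves $h(S)$, $a^t_v(S)$ and $\sigma^t_v(S)$ unchanged, because $e\notin S$. So \eqref{eq:marginal} and Lemma~\ref{lem:sign} show that enlarging the sets in this standing cannot raise $h(S\cup e)$. We can change standings one contract at a time, since every choice of standings is realized by some profile. Finally, \eqref{eq:pi}, \eqref{eq:bracket} and \eqref{eq:marginal} give
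\begin{equation}\label{eq:greedy}
\pi_e=h(U_{v,e}\cup e)-h(U_{v,e})\qquad\text{for every live }e\in\E_v.
\end{equation}

Let $L'$ be a manipulation of $L$ by $v$, and use primes for its quantities. Fix an initial segment of $L_v$. Let $S$ consist of its contracts that are live at $L$, and $S'$ of those that are live at $L'$. Then $S'\subseteq S$. By \eqref{eq:greedy} and the submodularity of $h'$,
\[
\sum_{e\in S'}\pi'_e\le\sum_{e\in S'}\Bigl(h'\bigl((U'_{v,e}\cap S')\cup e\bigr)-h'\bigl(U'_{v,e}\cap S'\bigr)\Bigr)=h'(S').
\]
The standings at $L'$ are weakly worse, and $h$ is nondecreasing. Hence
\[
h'(S')\le h(S')\le h(S)=\sum_{e\in S}\pi_e ,
\]
where the last equality telescopes \eqref{eq:greedy}. Multiplying by $1-\eta$ gives the inequality in Definition~\ref{def:ic}. \epf

\subsection{Proof of Theorem \ref{thm:dyn}}

Let $L$ be the profile reported when everyone is honest, and suppose that only $v$ deviates. Trials of contracts outside $\E_v$ are unaffected. In a trial of $e\in\E_v$, another member $w$ receives at most $\max\{0,\bar u_w(e)\}$. So if $w$ lists $e$, then $e$ is on $L_w$ and paid her at most $\bar u_w(e)$. The reported profile $L'$ is therefore a manipulation of $L$ by $v$.

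If $v$ is finally assigned $e$, her long-run payoff is at most $\max\{0,\bar u_v(e)\}$, whatever efforts she chooses. As a function of $e$, this bound is a nonnegative combination of indicators of initial segments of $L_v$. By Theorem~\ref{thm:main}, its expectation at $L'$ is at most its expectation at $L$. The latter equals her honest utility, because the assessment phase is finite. Randomized deviations are handled by conditioning.

Honest payoffs are nonnegative by individual rationality. If the members of $e$ could all strictly gain by leaving, Assumption~\ref{as:effort} implies that $\bar u_w(e)$ exceeds the current payoff of every member $w$. Then $e$ blocks, and $\epsilon$-stability gives the stated bound. \epf

\subsection{Proof of Theorem \ref{thm:surplus}}

Let $\beta=\epsilon/(3rK)$ and $\gamma=\epsilon/(3r)$, assuming $\epsilon\le1$. The number $q$ of contracts per team is then bounded independently of $n$. Let $P_v\ge0$ be the realized payoff of agent $v$.

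\textbf{An underpaid team has a blocking contract.}
Suppose $s(T)>\sum_{v\in T}P_v+r\gamma$. For $v\in T$, let $\ell_v$ be the least multiple of $\gamma$ with $\psi_v(T)+\ell_v>P_v$. These numbers have a negative sum. Raise one of them so that the sum is zero. Each exceeds $-1$, so each is also less than $r$. Thus $(T,\ell)$ is a contract, and it blocks.

\textbf{Spreading an optimal family.}
Take an optimal family of disjoint teams. Delete every team that meets a class with fewer than $\beta n$ agents. This loses at most $rK\beta n=\epsilon n/3$.

Now permute each class uniformly at random, independently of the mechanism. The teams remain disjoint and keep their surplus. If $\beta n\ge2r$, the image of a team of size $k$ is uniform over at least $(\beta n/2)^k/k!$ sets. So any given $k$-set belongs to the permuted family with probability at most $K'n^{1-k}$, where $K'=r!\,(2/\beta)^r$.

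By $\epsilon'$-stability, the expected number of blocking contracts of size $k$ is at most $\epsilon'n^k$. So the expected number of permuted teams that have a blocking contract is at most $rK'\epsilon'n$. Each has surplus at most $r$. Every other permuted team satisfies $\sum_{v\in T}P_v\ge s(T)-r\gamma$. Summing over the disjoint teams,
\[
\mathbb E\sum_vP_v\ge\mathrm{OPT}-\frac{\epsilon n}3-r\gamma n-r^2K'\epsilon'n .
\]
Taking $\epsilon'=\epsilon/(3r^2K')$ completes the proof. \epf

\end{document}
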